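# An Exact Convergence Condition for Residually Ordered Relaxation with Monotone Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate group relaxation of Gauss–Southwell type is studied for symmetric positive definite systems of order $n\ge3$. The error allowed in the $p$-th group solution is measured by $\delta_p$, and the quality of the norm that selects the group by $\tau_p$. Schechter proved convergence when $\sum(1-\delta_p)\tau_p$ diverges. For nondecreasing $\delta_p$ and nonincreasing $\tau_p$ we replace this by an explicit condition, depending on $n$, which is necessary and sufficient for all such processes to converge for all such matrices. An error estimate is obtained. For constant $\delta$ and $\tau$, with $\delta$ bounded away from zero, it gives the worst-case rate for each matrix up to constant factors. The basic inequality holds without monotonicity.

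## Contents

1. Introduction
2. Notation and Definitions
3. Main Theorem
4. Remarks
5. Convergence Rate
6. Necessity of the Condition
7. Examples

## 1. Introduction

Let $A$ be a real symmetric positive definite matrix of order $n\ge3$. We are concerned with solving
$$Au=b \tag{1.1}$$
by repeatedly choosing a group of equations with large residual and correcting the corresponding unknowns.

Temple [13] proved convergence for single equations, and Ostrowski [8] admitted variable relaxation factors. Schechter [9, Theorem 1] allowed the groups and the selecting norm to change at every step, and the group equations to be solved approximately. His tolerances $\delta_p$ and $\tau_p$ are defined in Section 2, and his condition for convergence is
$$\sum_p(1-\delta_p)\tau_p=\infty . \tag{1.2}$$

Condition (1.2) comes from estimating each step separately. The same is true of the basic rates for greedy Schwarz methods [4] and for the Gauss–Southwell rule [7], and of the estimate for weak greedy selection in [2]. For the weak greedy algorithm over all dictionaries in a Hilbert space, the exact condition was found by Temlyakov [12], extended in [3], and put in closed form by Novikov [6]. It is stronger than the analogue of (1.2). The problem of finding exact conditions for an individual dictionary is raised in [10].

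The closest earlier work is that of Güntürk and Thao [5], recently extended to polyhedral cones in [1]. They consider relaxed projections onto an innately regular finite family of subspaces, taken in any order, with scalar factors in a fixed interval $[\eta,2-\eta]$. They prove that every positive power of the step lengths is summable, and that the rearranged step lengths decay root-exponentially. For such factors this already implies that (1.2) is far from necessary. Our Lemma 2 adapts their idea of an induction on the number of subspaces in use. Measuring a sweep by its worst relaxation parameter, as in our Lemma 1, occurs in Szwarc [11].

The results below allow matrix-valued errors and allow $\delta_p\to1$. We determine how the two tolerances interact and construct processes that match the resulting bounds. For monotone tolerances the correct substitute for $\tau_p$ is
$$\psi_p=\left(\frac{1-\delta_p}{\log\bigl(1+(1-\delta_p)\tau_p^{-1/\mu}\bigr)}\right)^{\mu},$$
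where $\mu=n-1$, or $\mu=n-2$ if all $\delta_p$ vanish. All processes with these tolerances converge, for all $A$ of order $n$, if and only if
$$\sum_p(1-\delta_p)(\psi_p-K/p)_+=\infty\qquad\text{for every }K>0 .$$
For instance, if $1-\delta_p=\frac12(p+1)^{-\alpha}$ and $\tau_p=(p+1)^{-\nu}$, then (1.2) requires $\alpha+\nu\le1$. The exact condition is that $\alpha+\nu\le1$ or $\alpha<1/n$.

## 2. Notation and Definitions

Put $Z=\{1,\dots,n\}$, $m=n-1$, $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. A *group* is a non-empty proper subset $g$ of $Z$, and $g'$ is its complement. Subvectors and principal submatrices are written $r_g$ and $A_{gg}$, and $|\cdot|$ is the Euclidean norm. If $u^*$ solves (1.1), the error and residual of $u$ are $e=u-u^*$ and $r=Ae$. For non-empty $U\subseteq Z$ let
$$V(e)=e^TAe,\qquad V_U(e)=r_U^TA_{UU}^{-1}r_U .$$

We use the definition in [9] of a *residually ordered process* (r.o.p.) with *tolerances* $0\le\delta_p<1$ and $0<\tau_p\le1$. For each $p\ge0$ one is given a covering of $Z$ by groups and a norm satisfying
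$$\eta_p\tau_p|r|^2\le\|r\|_{(p)}^2\le\eta_p|r|^2,\qquad \eta_p>0. \tag{2.1}$$
The group $g=g(p)$ is the first member of the covering for which $r^{(p)}_g$, extended by zeros, has the largest norm. Only the unknowns in $g$ are changed:
$$u_g^{(p+1)}=u_g^{(p)}-(A_{gg}^{-1}+C_p)\,r_g^{(p)} . \tag{2.2}$$
The matrix $C_p$ may depend on $r^{(p)}$, $A$ and $g$, and is subject to
$$V_g(e^{(p+1)})\le\delta_pV_g(e^{(p)}). \tag{2.3}$$
Since $r_g^{(p+1)}=-A_{gg}C_pr_g^{(p)}$, this is condition (3.1) of [9]. The process is *completely convergent* if $e^{(p)}\to0$ for all $u^{(0)}$ and $b$. The tolerances are *monotone* if $\delta_p$ is nondecreasing and $\tau_p$ is nonincreasing. We write $a_p=1-\delta_p$.

Let $\lambda$ and $\Lambda$ be the extreme eigenvalues of $A$, and let $\kappa=\Lambda/\lambda$. Then
$$|r_U|^2/\Lambda\le V_U(e)\le|r_U|^2/\lambda . \tag{2.4}$$
Orthogonality always refers to the inner product $x^TAy$. Let $H_U$ be the space of vectors supported in $U$, and $P_U$ the orthogonal projection onto it. Then $V_U(e)=V(P_Ue)$. A step on $g$ changes $e$ by an element of $H_g$, so the decrease of $V$ satisfies
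$$d_p:=V(e^{(p)})-V(e^{(p+1)})=V_U(e^{(p)})-V_U(e^{(p+1)})\qquad\text{if }U\supseteq g(p). \tag{2.5}$$
Some member $h$ of the covering has $|r_h|^2\ge|r|^2/n$. By (2.1), the selected group therefore has $|r_g|^2\ge\tau_p|r|^2/n$. Consequently
$$d_p\ge a_pV_{g(p)}(e^{(p)})\ge\frac{a_p\tau_p}{n\kappa}\,V(e^{(p)}). \tag{2.6}$$
This is the estimate behind (1.2).

Let $\mu=n-2$ if all $\delta_p$ are zero (the *exact case*), and $\mu=n-1$ otherwise. For $0<a,\tau\le1$ define
$$\Psi(a,\tau)=\left(\frac{a}{\log(1+a\tau^{-1/\mu})}\right)^{\mu},\qquad \psi_p=\Psi(a_p,\tau_p). \tag{2.7}$$
The function $\Psi$ is nondecreasing in each variable, and $\tau\le\Psi(a,\tau)\le(\log2)^{-\mu}$. For monotone tolerances, $\psi_p$ is thus nonincreasing.

A *run* is a finite set $I=[s,t)$ of consecutive steps. Its *support* is the union of its groups, and $D(I)=\sum_{p\in I}d_p$. Finally, put
$$\Delta_j=[2^j,2^{j+1}),\qquad K_0=2(\mu\kappa^m+3)^\mu+n^2 .$$

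## 3. Main Theorem

**Theorem 1.** *Let $n\ge3$ and let monotone tolerances be given. The following are equivalent.*

(a) *For every symmetric positive definite $A$ of order $n$, every r.o.p. with these tolerances is completely convergent.*

(b) *For every $K>0$,*
$$\sum_{p=1}^\infty(1-\delta_p)\Bigl(\psi_p-\frac Kp\Bigr)_+=\infty . \tag{3.1}$$

*Whether or not these hold, every such process satisfies, with $K=8K_0$ and for all $t\ge1$,*
$$V(e^{(t)})\le V(e^{(0)})\exp\left(-\frac1{K\kappa^m}\sum_{p=1}^t(1-\delta_p)\Bigl(\psi_p-\frac Kp\Bigr)_+\right). \tag{3.2}$$

In this section we prove (3.2), and hence that (b) implies (a). The converse is proved in Section 6. The estimate follows from a statement that requires no monotonicity.

**Theorem 2.** *Consider an r.o.p. with arbitrary tolerances, and let $0<a,\tau\le1$. Suppose that $a_p\ge a$ throughout the run $[s,t)$, and that $\tau_p\ge\tau$ for at least $K_0/\Psi(a,\tau)$ of its steps. Then*
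$$V(e^{(t)})\le\exp\bigl(-a/(2\kappa^m)\bigr)\,V(e^{(s)}).$$

To obtain the same reduction from (2.6) one would need a number of steps of order $1/\tau$. Two lemmas are used. In both, $I$ is a run on which $a_p\ge a$, and $\beta=a\kappa^{-m}$.

**Lemma 1.** *If the non-empty run $I=[s,t)$ has support $U$, then $D(I)\ge\beta V_U(e^{(s)})$.*

*Proof.* Let $s=p_1<\dots<p_k$, with $k\le n$, be the steps at which the union of the groups used so far increases. Let $U_j$ be this union after step $p_j$, and put
$$X_j=V_{U_j}(e^{(s)}),\qquad Y_j=V_{g(p_j)}(e^{(p_j)}).$$
Then $X_1=Y_1$, and $Y_j\le d_{p_j}/a$ by (2.6).

By (2.5), the steps of $[s,p_{j+1})$ lower $V_{U_j}$ and $V_{U_{j+1}}$ by the same amount $D'\ge0$. By (2.4), $V_{U_j\cup g}\le\kappa(V_{U_j}+V_g)$ for any $g$. Applying this at time $p_{j+1}$ gives
$$X_{j+1}-D'\le\kappa(X_j-D'+Y_{j+1}).$$
Since $\kappa\ge1$, we get $X_{j+1}\le\kappa(X_j+Y_{j+1})$. Therefore $X_k\le\kappa^{k-1}\sum_jY_j\le\kappa^mD(I)/a$. ∎

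The next lemma says that a few steps account for nearly all of $D(I)$, however long the run is.

**Lemma 2.** *Let the support of $I$ have at most $k$ elements, and let $J\ge1$ be an integer. There is a set $S\subseteq I$ with $1+|S|\le(J+1)^k$ and*
$$\sum_{p\in I\setminus S}d_p\le k\exp(-\beta J)\,D(I).$$
*In the exact case, for $k\ge1$, one can take $1+|S|\le2(J+1)^{k-1}$.*

*Proof.* We use induction on $k$. For $k=0$ the run is empty. In the exact case we begin instead at $k=1$, where only the first step can have $d_p\ne0$.

Let $U$ be the support of $I$. Starting from the left, cut $I$ into shortest possible runs of support $U$, followed possibly by a remainder of smaller support. Call the pieces $I_1,\dots,I_l$, and put $R_i=D(I_i\cup\dots\cup I_l)$.

By (2.5), $R_i$ is at most the value of $V_U$ at the beginning of $I_i$. For $i<l$, Lemma 1 therefore gives $D(I_i)\ge\beta R_i$, that is, $R_{i+1}\le(1-\beta)R_i$. Thus the pieces after the $J$-th contribute at most $\exp(-\beta J)D(I)$.

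From each of the first $\min(J,l)$ pieces remove the last step and put it in $S$. What remains of the piece has a support of at most $k-1$ elements. Add to $S$ the set which the induction hypothesis provides for it. The steps of these pieces that are outside $S$ contribute at most $(k-1)\exp(-\beta J)D(I)$ in all.

If $M$ bounds $1+|S|$ at level $k-1$, the new set satisfies $1+|S|\le1+JM\le(J+1)M$. ∎

*Proof of Theorem 2.* Put $I=[s,t)$ and $W=V(e^{(t)})$. Since $1+\beta\ge\exp(\beta/2)$, it suffices to prove $D(I)\ge\beta W$.

Suppose that $D(I)<\beta W$. By Lemma 1 the support of $I$ is not $Z$, so Lemma 2 applies with $k=m$. Let $M$ be the number of steps of $I$ with $\tau_p\ge\tau$. By (2.6) each of them has $d_p\ge a\tau W/(n\kappa)$. Hence
$$(M-|S|)\,\frac{a\tau W}{n\kappa}\le m\exp(-\beta J)\,\beta W .$$
As $\kappa\beta\le a$, this gives
$$M<2(J+1)^\mu+n^2\tau^{-1}\exp(-\beta J).$$

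Put $y=a\tau^{-1/\mu}$ and $L=a^{-1}\log(1+y)\ge\log2$, and choose $J=\lceil\mu\kappa^mL\rceil$. Then $J+1\le(\mu\kappa^m+3)L$, and
$$\tau^{-1}\exp(-\beta J)\le\Bigl(\frac{y}{a(1+y)}\Bigr)^\mu\le L^\mu .$$
Thus $M<K_0L^\mu=K_0/\Psi(a,\tau)$, contrary to the hypothesis. ∎

*Proof of (3.2).* Fix $j\ge0$, and let $a,\tau,\psi$ be the values of $a_p,\tau_p,\psi_p$ at $p=2^{j+1}$. Since $K_0\ge\psi$, the run $\Delta_j$ contains $\lfloor2^j\psi/(2K_0)\rfloor$ disjoint runs of length $\lceil K_0/\psi\rceil$. Theorem 2 applies to each of them. Hence $\Delta_j$ multiplies $V$ by at most $\exp(-E_j)$, where
$$E_j=\frac a{2\kappa^m}\Bigl(\frac{2^j\psi}{2K_0}-1\Bigr)_+
=\frac{2^{j+1}a}{K\kappa^m}\Bigl(\psi-\frac K{2^{j+2}}\Bigr)_+
\ge\frac1{K\kappa^m}\sum_{p\in\Delta_{j+1}}a_p\Bigl(\psi_p-\frac Kp\Bigr)_+ .$$
For $t\in\Delta_l$, add these inequalities over $j<l$ and use $V(e^{(t)})\le V(e^{(2^l)})$. This accounts for all terms of (3.2) with $2\le p\le t$. The term with $p=1$ is zero. ∎

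## 4. Remarks

**Remark 1.** Suppose, as in [9], that $A$ is only symmetric and non-singular, and that the blocks $A_{gg}$ in use are positive definite. Then $V(e^{(p)})$ is still nonincreasing [9, (3.20)], so an error with $V<0$ cannot tend to zero. For monotone tolerances satisfying (b), the process is therefore completely convergent exactly when $A$ is positive definite. This is Schechter's conclusion with (b) in place of (1.2).

**Remark 2.** Some regularity of the tolerances is unavoidable. No condition of the form $\sum F(\delta_p,\tau_p)=\infty$, with $F\ge0$, can be sufficient for all sequences and also cover a sequence that violates (1.2).

To see this, suppose $\sum a_p\tau_p<\infty$. Take $A$ to be the identity and the error supported in $\{1,2\}$. Before step $p$, insert a step on $\{1,2\}$ with tolerances $\delta=1-2^{-p-1}$ and $\tau=1$. Let it multiply $V$ by $\delta$ and turn the error so that $e_1^2=\tau_pe_2^2$. Let step $p$ then multiply $e_1$ by $\sqrt{\delta_p}$, which removes the fraction $a_p\tau_p/(1+\tau_p)$ of $V$. By Lemma 3 below this is an r.o.p., and $V$ does not tend to zero. The insertions cannot decrease $\sum F$.

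**Remark 3.** If all groups belong to one partition into $N\ge2$ blocks, Lemmas 1 and 2 may count blocks instead of indices. Theorem 2 and (3.2) then hold with $n$ replaced by $N$ and with $m=\mu=N-1$, whatever the sizes of the blocks.

The necessity in Theorem 1 concerns the whole class of processes in [9]. Its proof uses the freedom to choose the groups, the norms and the matrices $C_p$. We do not claim it for a prescribed partition, or for scalar relaxation factors alone.

## 5. Convergence Rate

The estimate (3.2) has a counterpart from below for each individual matrix.

**Theorem 3.** *Let $A$ be any symmetric positive definite matrix of order $n\ge3$. Let the tolerances be monotone, with $\delta_0\ge\delta_*>0$. There are an r.o.p. with these tolerances, an initial error, and $\theta>0$ such that for all $t$*
$$V(e^{(t)})\ge\theta\exp\left(-c\sum_{p=1}^t(1-\delta_p)\Bigl(\psi_p+\frac1p\Bigr)\right). \tag{5.1}$$
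*The constant $c$ depends only on $A$ and $\delta_*$.*

The process will be described geometrically. A *$\delta$-step on $g$* replaces the component $P_ge$ of $e$ by any $w\in H_g$ with $V(w)\le\delta V_g(e)$. Its *size* is the value of $V_g(e)$ before the step. The step is *exact* if $w=0$.

**Lemma 3.** *Let $e^{(p)}$ be non-zero vectors, with $e^{(p+1)}$ obtained from $e^{(p)}$ by a $\delta_p$-step on a group $g=g(p)$ such that*
$$|r_g^{(p)}|^2\ge\tau_p|r_{g'}^{(p)}|^2. \tag{5.2}$$
*Then these are the errors of an r.o.p. with tolerances $\delta_p,\tau_p$. Condition (5.2) holds if the size of the step is at least $\kappa\tau_pV(e^{(p)})$.*

*Proof.* Use the covering $(g,g')$ and the norm $\|r\|_{(p)}^2=|r_g|^2+\tau_p|r_{g'}|^2$. By (5.2), $g$ is selected and $r^{(p)}_g\ne0$. For the group $g$ put
$$C_p=-A_{gg}^{-1}r_g^{(p+1)}(r_g^{(p)})^TA_{gg}^{-1}\big/V_g(e^{(p)}),$$
and for $g'$ put $C_p=0$. This produces the prescribed step. By the Cauchy–Schwarz inequality, the same matrices satisfy (2.3) for every other residual too. The last assertion follows from (2.4). ∎

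A $\delta_p$-step at time $p$ that satisfies (5.2) will be called *admissible*.

Let $f_1,\dots,f_n$ be the orthonormal basis obtained from the unit vectors by the Gram–Schmidt process, and write $e=\sum x_kf_k$. Then $V_{[k]}=x_1^2+\dots+x_k^2$, and steps on subsets of $[k]$ leave $x_{k+1},\dots,x_n$ unchanged.

**Lemma 4.** *Let $0<\delta<1$ and $1\le k\le m$, and let $J\ge2$ be an integer. From any error with $V_{[k]}=E$ there is a finite sequence of $\delta$-steps on subsets of $[k]$, called a $k$-cycle, with these properties. It has at least $J^{k-1}$ steps, each of size at least $J^{1-k}\delta^{k^2J}E$, and it ends with $V_{[k]}\ge\delta^kE$.*

*Proof.* A 1-cycle multiplies $x_1$ by $\sqrt\delta$. For $k>1$, first replace $P_{[k]}e$ by
$$\sqrt{\delta E}\,\bigl(J^{-1/2}f_{k-1}+(1-1/J)^{1/2}f_k\bigr),$$
a step of size $E$. Then perform $J$ successive $(k-1)$-cycles. Each begins with $V_{[k-1]}\ge\delta^{kJ}E/J$. The bound on the sizes follows because $(k-1)^2+k\le k^2$. Since $1-z^J\le J(1-z)$ for $0\le z\le1$, at the end we have
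$$V_{[k]}\ge\delta E\Bigl(1-\frac{1-\delta^{(k-1)J}}J\Bigr)\ge\delta^kE .\qquad∎$$

The set $Z$ is not a group, so the last level needs a separate argument. Put
$$X=x_n^2,\qquad Y=V_{[m]},\qquad \Phi_J=\min\Bigl(X,\frac J{J+1}V\Bigr).$$
Thus $V=X+Y$, and $\Phi_J$ is nondecreasing in $J$. The set $h=\{1,n\}$ is a group because $n\ge3$. The number $\sigma=V_h(f_n)$ lies in $(0,1]$, since $f_n$ is not orthogonal to the $n$-th unit vector. Let $J_*=8/(\delta_*\sigma)$.

**Lemma 5.** *Let $\delta_*\le\delta<1$, $J\ge J_*$ and $X(e)>0$. One or two $\delta$-steps, each of size at least $1/(2J)$ times the current value of $V$, lead from $e$ to an error $\hat x_mf_m+\hat x_nf_n$ with*
$$\hat X:=\hat x_n^2\ge\delta^2\Phi_J(e),\qquad \hat x_m^2=\delta\hat X/J .$$

*Proof.* If $Y\ge X/J$, a single step on $[m]$, of size $Y\ge V/(J+1)$, achieves this with $\hat X=X$. If $Y<X/J$, it is therefore enough to find a step on $h$, of the required size, after which $Y\ge X/J$ and $X\ge\delta^2\Phi_J(e)$.

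In this case $V\le(1+\delta)X\le2X$, and
$$V_h(e)^{1/2}\ge(\sigma X)^{1/2}-Y^{1/2}\ge\tfrac12(\sigma X)^{1/2}.$$
So $V_h(e)\ge\sigma V/8\ge V/(\delta J)$, and the size is large enough.

Let $w$ range over the circle $\{w\in H_h:V(w)=\delta V_h(e)\}$, and put $e_w=e-P_he+w$. Always $\delta V(e)\le V(e_w)\le V(e)$. If $w$ is a multiple of $f_1$, then, because $e-P_he$ is orthogonal to $f_1$,
$$Y(e_w)\ge\delta V_h(e)\ge V(e)/J\ge X(e_w)/J .$$
For $w_0=\sqrt\delta\,P_he$ we have
$$X(e_{w_0})^{1/2}\ge X(e)^{1/2}-(1-\sqrt\delta)V(e)^{1/2}\ge\delta X(e)^{1/2}.$$
If $Y(e_{w_0})\ge X(e_{w_0})/J$, choose $w_0$. Otherwise continuity gives a $w$ with $Y(e_w)=X(e_w)/J$, and for it $X(e_w)=JV(e_w)/(J+1)\ge\delta\Phi_J(e)$. ∎

A *standard round* consists of the steps of Lemma 5 followed by $J$ successive $m$-cycles. It has at least $J^m$ steps. During the cycles $V\le2\hat X$ and $Y\ge\delta^{nJ}\hat X/J$. Hence every step of the round has size at least
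$$\tfrac12J^{-m}\delta^{n^2J}\,V, \tag{5.3}$$
where $V$ is the current value. At the end $X=\hat X$ and
$$V\ge\hat X(1+\delta^{nJ}/J)\ge\hat X(\delta^n+1/J)\ge\delta^n\hat X(1+1/J).$$
Therefore
$$\Phi_J(\text{end})\ge\delta^{n+2}\,\Phi_J(\text{start}). \tag{5.4}$$

For a round beginning at time $p$ we take $\delta=\delta_p$ and $J=J_p$, where $J_p$ is the largest positive integer $J$ with
$$J^{-m}\delta_p^{n^2J}\ge2\kappa\tau_p . \tag{5.5}$$
There is $\tau_*>0$, depending only on $A$ and $\delta_*$, such that $J_p$ exists and $J_p\ge J_*$ whenever $\delta_p\ge\delta_*$ and $\tau_p\le\tau_*$. For monotone tolerances $J_p$ is nondecreasing, and (5.3) shows that all steps of the round are admissible.

To estimate $J_p$, note that
$$\delta_p\ge\exp(-a_p/\delta_*). \tag{5.6}$$
Put $c_1=\max(2\kappa,n^2/\delta_*)$ and $z=c_1a_p(J_p+1)$. The failure of (5.5) at $J_p+1$ gives
$$1+a_p\tau_p^{-1/m}\le1+z\exp z\le\exp2z .$$
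Here $\mu=m$, so with $c_2=(4c_1)^m$ we obtain
$$J_p^m\ge1/(c_2\psi_p). \tag{5.7}$$
In particular,
$$\text{at most }1+c_22^j\psi_{2^j}\text{ standard rounds begin in }\Delta_j. \tag{5.8}$$

*Proof of Theorem 3.* Start from $e^{(0)}=f_n$. As long as $p<2$ or $\tau_p>\tau_*$, let $g$ be whichever of $[m]$ and $\{n\}$ has the larger Euclidean residual. Multiply $P_ge$ by a number in $[\delta_p,\sqrt{\delta_p}]$, avoiding the at most one value that makes $x_n$ vanish. These steps are admissible and multiply $V$ by at least $\delta_p^2$. If this phase never ends, then $\psi_p>\tau_*$ for all $p$, and (5.1) follows from (5.6).

Otherwise continue with standard rounds, beginning at times $2\le p_1<p_2<\cdots$. Since $V\ge\Phi_J$ and $J_p$ is nondecreasing, (5.4) and (5.6) give
$$V(e^{(t)})\ge\theta\exp\Bigl(-\frac{n+2}{\delta_*}\sum_{p_i\le t}a_{p_i}\Bigr) \tag{5.9}$$
for some $\theta>0$. By (5.8) and monotonicity, for $j\ge1$,
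$$\sum_{p_i\in\Delta_j}a_{p_i}\le a_{2^j}(1+c_22^j\psi_{2^j})\le2\sum_{p\in\Delta_{j-1}}a_p\Bigl(\frac1p+c_2\psi_p\Bigr).$$
Summation over $2^j\le t$ proves (5.1). ∎

For constant tolerances $\delta,\tau$, let $R$ be the infimum of $\liminf_t\bigl(-t^{-1}\log V(e^{(t)})\bigr)$ over all r.o.p. for $A$ and all initial errors. Theorems 1 and 3 give the following.

**Corollary.** *For every symmetric positive definite $A$ of order $n\ge3$ and every $\delta_*\in(0,1)$ there are $c',c''>0$ such that*
$$c'\le R\cdot\frac{\log^{n-1}\bigl(1+(1-\delta)\tau^{-1/(n-1)}\bigr)}{(1-\delta)^n}\le c''$$
*for all $\delta_*\le\delta<1$ and $0<\tau\le1$.*

The rate of order $(1-\delta)\tau$ obtained in [9] is thus of the right order when $\tau\ge(1-\delta)^{n-1}$. Below this threshold the true rate depends only logarithmically on $\tau$. Our constants grow rapidly with $n$ and $\kappa$, so the improvement concerns the dependence on the tolerances. For $\tau$ near 1 one should still use (2.6).

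## 6. Necessity of the Condition

Theorem 3 gives a process that fails to converge to $u^*$ if $\delta_0>0$ and $\sum a_p(\psi_p+1/p)<\infty$. To reach (3.1), and to include the exact case, we choose a matrix depending on $K$.

For an integer $T\ge2$, let $A_T$ be the Gram matrix of
$$v_1=f_1,\qquad v_k=(1-1/T)^{1/2}f_{k-1}+T^{-1/2}f_k\quad(2\le k\le n),$$
where the $f_k$ are orthonormal. It is positive definite and tridiagonal. We identify $v_k$ with the $k$-th unit vector, so that the $f_k$ are the basis of Section 5.

The step $e\mapsto e-aP_{\{k\}}e$, with $0<a\le1$, will be called the *point step at $k$*. It is a $(1-a)$-step. If $k\ge2$ and $x_1=\dots=x_{k-1}=0$, it has size $x_k^2/T$ and changes only $x_k$ and $x_{k-1}$. Their new values satisfy
$$\tilde x_k=(1-a/T)x_k,\qquad \tilde x_{k-1}^2=\frac{a^2}T\Bigl(1-\frac1T\Bigr)x_k^2\ge\frac{a^2}{2T}x_k^2 . \tag{6.1}$$

**Lemma 6.** *Let $A=A_T$. Assume either that $a=1$, $\mu=m-1$, $\gamma=4$, or that $0<a\le1-\delta_*$, $\mu=m$, $\gamma=4/\delta_*$. From an error $x_mf_m+x_nf_n$ with $x_m^2=E$ there is an infinite sequence of $(1-a)$-steps on subsets of $[m]$ whose $q$-th member has size at least*
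$$\Bigl(\frac{a^2}{2T}\Bigr)^m\exp\Bigl(-m\gamma a\bigl[1+(\mu q/T)^{1/\mu}\bigr]\Bigr)E .$$

*Proof.* For $i\ge1$ and $1\le k<m$ we define a sequence $B_k(i)$. It applies when $x_1=\dots=x_{k-1}=0$, and it ends with $x_1=\dots=x_k=0$.

- $B_1(i)$ consists of $i-1$ point steps at 1, omitted if $a=1$, followed by an exact step on $\{1\}$.
- For $k\ge2$, $B_k(i)$ consists of $Ti$ repetitions of "point step at $k$, then $B_{k-1}(i)$", followed by an exact step on $[k]$.

The length of $B_k(i)$ is at least $(Ti)^{k-1}i^{\mu-m+1}$. We have $(1-a/T)^{2T}\ge\exp(-\gamma a)$, and in the second case also $(1-a)^2\ge\exp(-\gamma a)$. So until the last step of $B_k(i)$, $x_k^2$ keeps at least the fraction $\exp(-\gamma ai)$ of its initial value. By (6.1) and induction, every step of $B_k(i)$ has size at least $(a^2/2T)^k\exp(-k\gamma ai)$ times that initial value.

The infinite sequence consists of stages $i=1,2,\dots$. Stage $i$ is made of $T$ repetitions of "point step at $m$, then $B_{m-1}(i)$". Throughout stage $i$ we have $x_m^2\ge\exp(-\gamma ai)E$, so its steps have size at least $(a^2/2T)^m\exp(-m\gamma ai)E$.

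Stage $i$ has at least $T^{m-1}i^{\mu-1}\ge Ti^{\mu-1}$ steps. If the $q$-th step belongs to it, then $q\ge T(i-1)^\mu/\mu$, that is, $i\le1+(\mu q/T)^{1/\mu}$. ∎

*Proof that* (a) *implies* (b) *in Theorem 1.* Suppose that the series (3.1) converges for some $K$. We may assume $K\ge1$. Outside the exact case, fix $\delta_*>0$ such that $\delta_p\ge\delta_*$ for large $p$. Take $\gamma$ from Lemma 6, and let $A=A_T$ with $T$ so large that
$$m\gamma(8K\mu/T)^{1/\mu}\le1/8. \tag{6.2}$$
We construct admissible steps along which $V$ does not tend to zero. Lemma 3 then shows that (a) fails.

*The initial steps.* Start from $f_n$ and make exact steps on $\{n\}$ and $[m]$ alternately. Before each of them $r_{g'}=0$, so they are admissible for any tolerances. At every odd time the error is $x_mf_m+x_nf_n$ with $x_n\ne0$ and $x_m^2=V/T$. The rest of the construction may therefore begin at an arbitrarily late odd time.

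If $\inf\tau_p>0$, the convergence of (3.1) and $\psi_p\ge\tau_p$ imply $\sum a_p<\infty$. Once $\delta_p>0$, select whichever of $[m]$ and $\{n\}$ has the larger Euclidean residual, and multiply $P_ge$ by $\sqrt{\delta_p}$. Each step multiplies $V$ by at least $\delta_p$, so $V$ has a positive limit. From now on we assume $\tau_p\to0$.

*Heavy intervals and light times.* Call $j\ge1$ *heavy* if $2^j\psi_{2^j}>4K$. In that case $\psi_p-K/p\ge\psi_{2^j}/2$ on $\Delta_{j-1}$. Therefore
$$\sum_{j\text{ heavy}}a_{2^j}2^j\psi_{2^j}\le4\sum_{p\ge1}a_p(\psi_p-K/p)_+<\infty . \tag{6.3}$$
If $j$ is not heavy, then $\psi_p\le8K/p$ on $\Delta_j$. Call a time $p$ *light* if
$$\psi_p\le8K/p\qquad\text{and}\qquad a_p\ge p^{-1/(2\mu)} .$$
Put $\ell_p=a_p(p/8K)^{1/\mu}$. At a light time $\log(1+a_p\tau_p^{-1/\mu})\ge\ell_p$, and so
$$\tau_p\le2\exp(-\ell_p),\qquad \ell_p\ge(8K)^{-1/\mu}p^{1/(2\mu)} . \tag{6.4}$$

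Suppose the sequence of Lemma 6 is begun at a positive time and is still in progress at a light time $p$ with $a_p\le a\le2a_p$. Then $q\le p$, and by (6.2) the step at time $p$ has size at least
$$(a_p^2/2T)^m\exp(-m\gamma-\ell_p/4)\,E .$$
By (6.4), $a_p^{2m}\exp(\ell_p/4)\to\infty$ along light times. Thus for any constant $B$, and all such $p$ beyond a bound independent of $a$ and of the starting time,
$$\text{the size of the step at time }p\text{ is at least }B\tau_p^{1/2}E. \tag{6.5}$$

*The exact case.* Here $a_p=1$. By (6.3) only finitely many $j$ are heavy, so all large times are light. Begin the sequence of Lemma 6 at a late odd time. Then $V\le TE$ from that time on, and (6.5) with $B=\kappa T$ shows that every step is admissible. Since $x_n\ne0$ never changes again, the errors do not tend to zero.

*The remaining case.* Now $\mu=m\ge2$. From a late odd time on we perform rounds, using the constants of Section 5 for $A_T$. If a round begins at a time $s$ that is not light, it is a standard round.

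If $s$ is light, we perform a *long round*. It begins with the steps of Lemma 5 for $\delta_s$ and $J_s$, which are admissible as before. It then follows the sequence of Lemma 6 with $a=a_s$ for as long as the current time $p$ is light and $a_p\ge a_s/2$.

In this second part, (5.5) gives
$$E=\frac{\delta_s\hat X}{J_s}\ge\frac{\delta_*V}{2J_s}\ge\frac{\delta_*}2\,\tau_s^{1/m}V\ge\frac{\delta_*}2\,\tau_p^{1/2}V .$$
So (6.5) with $B=2\kappa/\delta_*$ shows that these steps are admissible too. If a long round never ends, $x_n$ keeps a non-zero value and we are done. Assume that every round ends.

For large light $s$, (5.7) gives $J_s^m\ge s/(8Kc_2)\ge s^{1/2}\ge a_s^{-m}$. At the end of a long round we therefore have
$$\Phi_{J_s}\ge\frac{J_s}{J_s+1}\hat X\ge\frac{\hat X}{1+a_s}\ge\delta_s\hat X .$$
Hence (5.4) holds for long rounds as well, and so does (5.9). It remains to show that $\sum a_s<\infty$, where $s$ runs over the starting times of the rounds.

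Consider first the standard rounds. By (5.8), those beginning in $\Delta_j$ with $j$ heavy contribute at most $(1+c_2)a_{2^j}2^j\psi_{2^j}$, which is summable by (6.3). If $j$ is not heavy, at most $1+4Kc_2$ standard rounds begin in $\Delta_j$. Their starting times satisfy $\psi_s\le8K/s$ but are not light, so $a_s<2^{-j/(2m)}$. These contributions are summable also.

If one long round is followed by another, the first ended because $a_p$ fell below $a_s/2$. A maximal string of consecutive long rounds thus contributes at most twice the value of $a_s$ for the standard round preceding it, or at most 2 if there is none. The whole sum is finite, so (5.9) bounds $V$ away from zero. This completes the proof of Theorem 1. ∎

## 7. Examples

**Example 1.** Let the tolerances be monotone with $\sup\delta_p<1$. Then $\psi_p$ lies between two constant multiples of $\log^{-\mu}(2/\tau_p)$. If $p\psi_p$ is bounded, the series (3.1) vanishes for large $K$. If it is unbounded, then for every $K$ the sums over $t/2<p\le t$ are unbounded. Statement (a) of Theorem 1 is therefore equivalent to
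$$\liminf_{p\to\infty}\frac{\log(1/\tau_p)}{p^{1/\mu}}=0 .$$
For $\tau_p=\exp(-p^\rho)$ with $\rho>0$, this means $\rho<1/(n-2)$ for exact relaxation, and $\rho<1/(n-1)$ as soon as any positive error is allowed. Condition (1.2) fails for every $\rho>0$.

**Example 2.** Let
$$1-\delta_p=\tfrac12(p+1)^{-\alpha},\qquad\tau_p=(p+1)^{-\nu},\qquad\alpha,\nu\ge0 .$$
If $\nu\le m\alpha$, then $\psi_p$ has the order of $p^{-\nu}$, and $\sum a_p\psi_p$ diverges exactly when $\alpha+\nu\le1$. If $\nu>m\alpha$, then $\psi_p$ has the order of $p^{-m\alpha}\log^{-m}p$. Since $m\ge2$, the series then diverges exactly when $n\alpha<1$.

In both cases divergence entails $p\psi_p\to\infty$, so the term $K/p$ has no effect. Hence every r.o.p. with these tolerances is completely convergent if
$$\alpha+\nu\le1\qquad\text{or}\qquad\alpha<1/n .$$
For all other exponents $\sum a_p(\psi_p+1/p)$ is finite. Theorem 3 then gives, for every symmetric positive definite matrix of order $n$, an r.o.p. that is not completely convergent.
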